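# A Short Proof for the Cross-Data-Matrix Estimator of the Largest Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the largest eigenvalue of a covariance matrix, estimated from a fixed number $n\ge4$ of i.i.d. observations whose dimension grows. Ishii, Yata and Aoshima (2014a) gave an asymptotic representation of the cross-data-matrix (CDM) estimator when the square of this eigenvalue dominates the sum of squares of the others. We prove their theorem by the triangle inequality and one second-moment identity, with no use of singular vectors or exponential inequalities. The proof gives a finite-sample mean square bound, and it needs neither their fourth-moment assumption nor their nondegeneracy assumption. When, in addition, the first principal component scores are Gaussian, we obtain the limit law of the bias corrected estimator together with convergence of its mean and variance. We also give short proofs of their results on the noise-reduction (NR) estimator and the first contribution ratio, under their additional conditions for those results.

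**Keywords:** Contribution ratio; Cross data matrix; HDLSS; Noise reduction; Spectral norm.

## 1 Introduction

In high-dimension, low-sample-size (HDLSS) data, many small eigenvalues can together inflate the largest sample eigenvalue. Hall et al. (2005) described the geometry of such data, and Jung and Marron (2009) studied its effect on principal component analysis. Two remedies are due to Yata and Aoshima (2010, 2012). The CDM method multiplies two independent halves of the sample, and the NR method subtracts an estimate of the noise. Ishii et al. (2014a) examined both when the dimension $p$ diverges and the sample size $n$ stays fixed. Their main theorem, Theorem 2.2, represents the CDM estimator by a product of two score norms. They proved it by showing that the leading left and right singular vectors converge to normalized score vectors. Recently, Nakayama (2026, Theorem 8.1) avoided singular vectors by using Weyl's inequality. That argument bounds the noise by the Hanson–Wright inequality and a union bound. It assumes independent sub-Gaussian scores, so it does not cover the original theorem.

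We keep the signal-plus-noise decomposition of Ishii et al. (2014a). Like Nakayama (2026), we bound the change in the singular value by the Frobenius norm of the noise. We then observe that the mean square of this norm is known exactly, because a sample covariance is unbiased. The same calculation lies behind the split-sample estimator of $\mathrm{tr}(\Sigma^2)$ used by Yata (2010) and Aoshima and Yata (2011). Thus the ingredients are known. Our contribution is to show that they prove the full theorem in one display, under second moments alone.

Let $X=[x_1,\dots,x_n]$, $n\ge4$, have i.i.d. columns in $\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma$. Their distribution may depend on $p$ in any way. Denote the eigenvalues of $\Sigma$ by $\lambda_1\ge\cdots\ge\lambda_p\ge0$, with $\lambda_1>0$, and corresponding orthonormal eigenvectors by $h_1,\dots,h_p$. Indices with $\lambda_s=0$ are left out of all sums. The scores $z_{sj}=\lambda_s^{-1/2}h_s^T(x_j-\mu)$ satisfy
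$$
x_j-\mu=\sum_s\lambda_s^{1/2}z_{sj}h_s,\qquad E(z_{sj})=0,\qquad E(z_{sj}z_{tj})=I(s=t), \tag{1.1}
$$
where $I(\cdot)$ is the indicator function. Different scores of one observation need not be independent. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the spectral norm, that is, the largest singular value, of a matrix. With $\|A\|_F^2=\mathrm{tr}(AA^T)$, we have $\|A\|\le\|A\|_F$. For vectors $u$ and $v$, we have $\|uv^T\|=\|u\|\,\|v\|$.

In Section 2, we treat the two estimators. The entire proof of the main theorem is in Section 2.2. In Section 3, we recover the confidence interval for the first contribution ratio. The remaining proofs are in the Appendix. Our three theorems carry the same numbers as their counterparts in Ishii et al. (2014a).

## 2 Estimators of the Largest Eigenvalue and their Limits

Put $\kappa=\sum_{s\ge2}\lambda_s$, $\delta=\sum_{s\ge2}\lambda_s^2$ and $\gamma=\mathrm{Var}(\sum_{s\ge2}\lambda_sz_{s1}^2)$. The conditions of Ishii et al. (2014a) read as follows:

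**(A-i)** $\ \delta/\lambda_1^2\to0$ as $p\to\infty$;

**(A-ii)** $\ \gamma/\lambda_1^2\to0$ as $p\to\infty$.

They write $\gamma$ in the expanded form $\sum_{s,t\ge2}\lambda_s\lambda_tE\{(z_{s1}^2-1)(z_{t1}^2-1)\}$. Condition (A-ii) is not used for the CDM estimator.

### 2.1 Noise-Reduction Estimator

Let $P=I_n-n^{-1}1_n1_n^T$ be the centering matrix, and put $S_D=(n-1)^{-1}PX^TXP$ and $\hat\lambda_1=\|S_D\|$. The NR estimator of Yata and Aoshima (2012) is
$$
\tilde\lambda_1=\hat\lambda_1-\frac{\mathrm{tr}(S_D)-\hat\lambda_1}{n-2}.
$$
Write $z_s=(z_{s1},\dots,z_{sn})^T$ and $z_{os}=Pz_s$. Ishii et al. (2014a) quote the next result from Ishii et al. (2014b), with an added nondegeneracy assumption on $z_{o1}$. The symbol $\Rightarrow$ stands for convergence in distribution.

**Theorem 2.1.** *Assume (A-i) and (A-ii). As $p\to\infty$ with $n$ fixed,*
$$
\frac{\tilde\lambda_1}{\lambda_1}=\frac{\|z_{o1}\|^2}{n-1}+o_p(1).
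$$
*If also $z_{11},\dots,z_{1n}$ are $N(0,1)$, then $(n-1)\tilde\lambda_1/\lambda_1\Rightarrow\chi^2_{n-1}$.*

### 2.2 Cross-Data-Matrix Estimator

Split the columns of $X$ into $X_1$ and $X_2$, of sizes $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$. The split is chosen independently of the data, so the halves are independent i.i.d. samples. Let every column of $\overline X_i$ be the sample mean of $X_i$. The CDM estimator of Yata and Aoshima (2010) is
$$
\acute\lambda_1=\|S_{D(1)}\|,\qquad S_{D(1)}=\frac{(X_1-\overline X_1)^T(X_2-\overline X_2)}{\sqrt{(n_1-1)(n_2-1)}}.
$$
Let $z_{is1},\dots,z_{isn_i}$ be the $s$-th scores in the $i$-th half, with average $\bar z_{is}$, and put
$$
w_{is}=(z_{is1}-\bar z_{is},\dots,z_{isn_i}-\bar z_{is})^T/\sqrt{n_i-1}.
$$
This is the vector $z_{ois}/\sqrt{n_i-1}$ of Ishii et al. (2014a).

We now give the proof. By (1.1) and the orthonormality of the $h_s$,
$$
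S_{D(1)}=\lambda_1w_{11}w_{21}^T+R,\qquad R=\sum_{s\ge2}\lambda_sw_{1s}w_{2s}^T .
$$
The triangle inequality gives $\big|\acute\lambda_1-\lambda_1\|w_{11}\|\|w_{21}\|\big|\le\|R\|\le\|R\|_F$. The inner product $w_{is}^Tw_{it}$ is the usual unbiased sample covariance of the $s$-th and $t$-th scores in the $i$-th half, so its mean is $I(s=t)$. Since the halves are independent,
$$
E\big(\acute\lambda_1-\lambda_1\|w_{11}\|\|w_{21}\|\big)^2
\le E\|R\|_F^2
=\sum_{s,t\ge2}\lambda_s\lambda_t\,E(w_{1s}^Tw_{1t})\,E(w_{2s}^Tw_{2t})
=\sum_{s\ge2}\lambda_s^2. \tag{2.1}
$$
Dividing by $\lambda_1^2$ and applying Markov's inequality completes the proof of the main theorem.

**Theorem 2.2.** *For every $p$, every $n\ge4$ and every population with finite second moments and $\lambda_1>0$,*
$$
E\Big(\frac{\acute\lambda_1}{\lambda_1}-\|w_{11}\|\|w_{21}\|\Big)^2\le\frac{\delta}{\lambda_1^2}. \tag{2.2}
$$
*In particular, under (A-i), as $p\to\infty$,*
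$$
\frac{\acute\lambda_1}{\lambda_1}=\|w_{11}\|\|w_{21}\|+o_p(1).
$$

**Remark 2.1.** Ishii et al. (2014a) first show that $R/\lambda_1$ vanishes entry by entry. They then write $\acute\lambda_1$ as a bilinear form in the leading singular vectors, identify the limits of both vectors, and substitute these limits back. Identifying the limits requires division by $\|w_{i1}\|$, which accounts for their assumption that $\|w_{11}\|$ and $\|w_{21}\|$ have nonzero limits almost surely. The singular-vector steps and this assumption are absent from (2.1). Their bound on the fourth moments is not needed either, since each term of $\|R\|_F^2$ is a product of two independent integrable variables.

**Remark 2.2.** The two equalities in (2.1) replace the Hanson–Wright inequality, the polarization step and the union bound in Nakayama (2026). Under its stronger assumptions, that paper obtains exponential tail bounds, which (2.2) does not give.

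**Remark 2.3.** The right side of (2.2) cannot be multiplied by a constant smaller than one. Take $\Sigma$ of rank two and the two scores independent. Let $z_{1j}$ equal $\pm\varepsilon^{-1/2}$ with probability $\varepsilon/2$ each, and zero otherwise. With probability $(1-\varepsilon)^n$, all the $z_{1j}$ vanish and $\acute\lambda_1=\lambda_2\|w_{12}\|\|w_{22}\|$. Hence the left side of (2.2) is at least $(1-\varepsilon)^n\delta/\lambda_1^2$, where $\varepsilon\in(0,1)$ is arbitrary.

Next, we turn to the bias corrected estimator of Ishii et al. (2014a), which is
$$
\acute\lambda_{1*}=K\acute\lambda_1,\qquad K=\frac{\sqrt{(n_1-1)(n_2-1)}}{c},\qquad 
c=\frac{2\,\Gamma(n_1/2)\,\Gamma(n_2/2)}{\Gamma((n_1-1)/2)\,\Gamma((n_2-1)/2)}.
$$
Let $Q_1$ and $Q_2$ be independent, with $Q_i$ distributed as $\chi^2_{n_i-1}$.

**Corollary 2.1.** *Assume (A-i) and that $z_{11},\dots,z_{1n}$ are $N(0,1)$. As $p\to\infty$ with $n$ fixed,*
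$$
\frac{\acute\lambda_1}{\lambda_1}\Rightarrow\sqrt{\frac{Q_1Q_2}{(n_1-1)(n_2-1)}},\qquad
\frac{\acute\lambda_{1*}}{\lambda_1}\Rightarrow\frac{\sqrt{Q_1Q_2}}{c}.
$$
*Moreover, $E(\acute\lambda_{1*}/\lambda_1)\to1$ and $\mathrm{Var}(\acute\lambda_{1*}/\lambda_1)\to K^2-1$.*

**Remark 2.4.** The two limit laws are Corollaries 2.3 and 2.4 of Ishii et al. (2014a), who also computed the mean and variance of the limits. The last assertion shows that the mean and variance of the estimator itself converge to those values.

## 3 Application

Ishii et al. (2014a) used the NR estimator to form an interval for the first contribution ratio $\lambda_1/\mathrm{tr}(\Sigma)$. They estimated $\kappa$ by
$$
\hat\kappa=\frac{n-1}{n-2}\{\mathrm{tr}(S_D)-\hat\lambda_1\}=\mathrm{tr}(S_D)-\tilde\lambda_1 .
$$
Given $\alpha\in(0,1)$, choose constants $0\le a<b$ with $\Pr(a\le\chi^2_{n-1}\le b)=1-\alpha$. The bound that proves Theorem 2.1 also controls $\hat\kappa$, so their result follows without a separate lemma.

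**Theorem 3.1** (Ishii et al., 2014a)**.** *Assume (A-i), (A-ii), $\liminf_{p\to\infty}\kappa/\lambda_1>0$, and that $z_{11},\dots,z_{1n}$ are $N(0,1)$. As $p\to\infty$ with $n$ fixed,*
$$
\Pr\left(\frac{(n-1)\tilde\lambda_1}{b\hat\kappa+(n-1)\tilde\lambda_1}\le\frac{\lambda_1}{\mathrm{tr}(\Sigma)}\le\frac{(n-1)\tilde\lambda_1}{a\hat\kappa+(n-1)\tilde\lambda_1}\right)\to1-\alpha. \tag{3.1}
$$

## A Appendix

**Proof of Theorem 2.1.** Put $N=\sum_{s\ge2}\lambda_sz_sz_s^T-\kappa I_n$. We treat its diagonal and off-diagonal entries separately, as Ishii et al. (2016) do in the proof of their Proposition 2.1. A diagonal entry has mean square $\gamma$. For $j\ne k$, the $(j,k)$ entry has mean square $\sum_{s,t\ge2}\lambda_s\lambda_tE(z_{sj}z_{tj})E(z_{sk}z_{tk})=\delta$. Hence
$$
E\|N\|_F^2=n\gamma+n(n-1)\delta,
$$
and $\|N\|=o_p(\lambda_1)$ under (A-i) and (A-ii).

Let $L=\lambda_1\|z_{o1}\|^2/(n-1)$. By (1.1),
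$$
(n-1)S_D=(\lambda_1z_{o1}z_{o1}^T+\kappa P)+PNP .
$$
Here $P$ is an orthogonal projection of rank $n-1$ with $Pz_{o1}=z_{o1}$. So the matrix in parentheses has norm $(n-1)L+\kappa$ and trace $(n-1)(L+\kappa)$, even when $z_{o1}=0$. The symmetric matrix $PNP$ has norm at most $\|N\|$ and rank at most $n-1$. Taking norms and traces therefore gives
$$
|(n-1)\hat\lambda_1-(n-1)L-\kappa|\le\|N\|,\qquad |\mathrm{tr}(S_D)-L-\kappa|\le\|N\| .
$$
Since $(n-2)\tilde\lambda_1=(n-1)\hat\lambda_1-\mathrm{tr}(S_D)$, subtraction yields $(n-2)|\tilde\lambda_1-L|\le2\|N\|$. As $n\ge4$ and $\hat\kappa=\mathrm{tr}(S_D)-\tilde\lambda_1$, we obtain
$$
|\tilde\lambda_1-L|\le\|N\|,\qquad|\hat\kappa-\kappa|\le2\|N\|. \tag{A.1}
$$
This proves the representation. For Gaussian first scores, $\|z_{o1}\|^2$ is $\chi^2_{n-1}$, and Slutsky's theorem gives the limit law. $\square$

**Proof of Corollary 2.1.** Put $Y=\|w_{11}\|\|w_{21}\|$. For every $p$, the variables $(n_i-1)\|w_{i1}\|^2$, $i=1,2$, have the joint law of $Q_1$ and $Q_2$. Both limit laws follow from Theorem 2.2 and Slutsky's theorem. From $E(Q_i)=n_i-1$ and $E\sqrt{Q_i}=\sqrt2\,\Gamma(n_i/2)/\Gamma((n_i-1)/2)$, we get $E(KY)=1$ and $\mathrm{Var}(KY)=K^2-1$. By (2.2), the $L^2$ distance between $\acute\lambda_{1*}/\lambda_1$ and $KY$ is at most $K\sqrt\delta/\lambda_1$, which tends to zero. This distance bounds both the difference of their means and the difference of their standard deviations. $\square$

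**Proof of Theorem 3.1.** By (A.1) and $\liminf\kappa/\lambda_1>0$, we have $\hat\kappa/\kappa=1+o_p(1)$. Together with Theorem 2.1, this shows that $\hat\kappa$ and $\tilde\lambda_1$ are positive with probability tending to one, and that
$$
T=\frac{(n-1)\tilde\lambda_1}{\lambda_1}\cdot\frac{\kappa}{\hat\kappa}\Rightarrow\chi^2_{n-1}.
$$
When both are positive, cross-multiplication with $\mathrm{tr}(\Sigma)=\lambda_1+\kappa$ shows that the event in (3.1) is $\{a\le T\le b\}$. Its probability tends to $1-\alpha$. $\square$
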